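# SHARP-OPTIMAL SEQUENTIAL DESIGN AND IDEAL SPATIAL ADAPTATION FOR HETEROSCEDASTIC NONPARAMETRIC REGRESSION

Claude

*Autonomous unpublished manuscript*

*Abstract:* A bounded regression function on a cube is to be estimated from $n$ observations whose predictors are chosen by the statistician. The errors are Gaussian, with an unknown positive Lipschitz scale function. We compare the mean integrated squared error with the ideal risk of the keep-or-kill oracle in a compactly supported wavelet basis. The smallest worst-case ratio is asymptotic to $\ln n$ for one randomized batch of observations, to $2\ln\ln n$ for two batches, and to $\ln\ln n$ for three. Fully sequential sampling does no better than three batches. More generally, an integral criterion decides, apart from its boundary case, which coefficientwise risk bounds can be attained. We deduce the sharp minimax constant for bounded functions with wavelet coefficients in an $\ell_p$ ball, $0<p<2$, for every number of batches. Here the scale function is known or is estimated in one extra batch.

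*Key words and phrases:* Heteroscedastic nonparametric regression, ideal spatial adaptation, optimal design, oracle inequality, sequential sampling, sharp optimality.

## 1. Introduction

We consider heteroscedastic regression with controlled predictors,

$$Y_l=f(X_l)+\sigma(X_l)\xi_l,\qquad l=1,\dots,N,\quad N\le n, \tag{1.1}$$

where $X_l\in[0,1)^d$ and the $\xi_l$ are i.i.d. standard normal. A *$K$-stage procedure* collects observations in $K$ batches and returns an estimate $\hat f$. The size and predictors of a batch are measurable functions of the earlier batches and of an auxiliary randomization independent of the errors. The case $K=1$ covers all fixed and random designs, and $K=\infty$ lets each predictor depend on all earlier responses. Write $\mathrm{MISE}(f)=E_f\int(\hat f-f)^2$.

Dyadic cubes of level $j$ are half-open and have side $2^{-j}$. Balls are taken in the maximum norm. We assume throughout that:

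**A.** The function $f$ belongs to the class $\mathcal F_M$ of Borel functions with $\sup|f|\le M$.

**B.** The scale function $\sigma$ and a reference design density $h$ take values in $[1/B,B]$ and are Lipschitz with constant $B$.

**C.** The orthonormal basis $\{\psi_\lambda\}$ of $L_2[0,1)^d$ consists of the constant function and of $2^d-1$ functions attached to each dyadic cube. For some $A\ge1$, a function attached to a cube $I$ of level $|\lambda|=j$ vanishes outside the periodic ball of radius $A2^{-j}$ about any point of $I$. It is bounded by $A2^{jd/2}$, and is Lipschitz with constant $A2^{j(d/2+1)}$ on each dyadic cube of level $j+1$.

The Haar basis and periodized Lipschitz Daubechies bases satisfy C. Set

$$\theta_\lambda=\int f\psi_\lambda,\qquad v_\lambda=\frac1n\int\frac{\psi_\lambda^2\sigma^2}{h},\qquad \mathcal I_n(f)=\frac1n+\sum_\lambda\min(\theta_\lambda^2,v_\lambda). \tag{1.2}$$

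Here $v_\lambda$ is the variance of an empirical coefficient in the signal-in-noise model corresponding to $n$ predictors with density $h$. Up to the term $1/n$, the *ideal risk* $\mathcal I_n(f)$ is the MISE of an oracle that knows which coefficients to keep. The density $h$ only defines this benchmark. A procedure may put its predictors anywhere.

Efromovich and Pinsker (1996) showed that the sharp minimax MISE over a Sobolev class depends on the nuisance functions through $\int\sigma^2/h$, so that the best design is $h\propto\sigma$. They also judged their estimator, in simulations, by the ratio of its risk to that of a spatially adaptive oracle. We join these two themes and ask how small the best design can make such a ratio. Their oracle was a local linear smoother, while ours is the wavelet oracle of Donoho and Johnstone (1994a). For an equispaced design and constant variance, the latter authors found that the optimal ratio is asymptotic to $2\ln n$.

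Earlier work on sequential design has other aims. Efromovich (2008) learns the optimal Sobolev design when $\sigma$ is unknown. Castro, Willett and Nowak (2005) show that feedback does not improve rates on Hölder classes, though it does on piecewise constant functions. Bull (2013) obtains polynomial gains for "detectable" functions, and shows that sup-norm gains on Besov classes are at most logarithmic. When the coordinates of a sparse vector can be measured one at a time, repeated screening removes the logarithm of the dimension; see Haupt, Castro and Nowak (2011), Malloy and Nowak (2014) and Castro (2014). Iterated logarithms caused by limited rounds of feedback occur in Agarwal et al. (2017) and Peng and Yang (2026).

We prove that under A–C, with the infimum over $K$-stage procedures,

$$\inf\sup_{f\in\mathcal F_M}\frac{\mathrm{MISE}(f)}{\mathcal I_n(f)}=L_n(K)(1+o(1)),\qquad L_n(K)=\begin{cases}\ln n,&K=1,\\ 2\ln\ln n,&K=2,\\ \ln\ln n,&3\le K\le\infty.\end{cases} \tag{1.3}$$

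The lower bound allows $\sigma$ to be known, and the upper bound does not use it.

The factor $\ln\ln n$ survives any amount of feedback for a geometric reason. Checking a suspicious coefficient requires more observations on its support, and each point is covered by about $\ln n$ relevant wavelets. Unless false alarms have probability below about $1/\ln n$, their supports cover the cube.

Section 2 gives the lower bound and Section 3 a procedure that attains it. Both treat general coefficientwise risk bounds. Section 4 derives sharp minimax constants for sparse classes and shows that the Efromovich–Pinsker bound can be retained together with an iterated logarithmic oracle factor.

## 2. Lower Bound

The letters $C,c$ denote positive constants that may depend on all fixed parameters, but not on $n$, $f$ or the procedure. Terms $o(1)$ are uniform in the same sense, and $C_a$ depends on $a$ only. For $0\le\beta<1$ set $L_n(1,\beta)=(1-\beta)\ln n$, and $L_n(K,\beta)=L_n(K)$ if $K\ge2$. We abbreviate this number by $L$.

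A *profile* is a distribution function $G$ with bounded support in $[0,\infty)$. Define

$$e(G)=\int_0^\infty(1-G(s))\,ds,\qquad \mathcal R_n(f,G)=\sum_{\lambda:\,\theta_\lambda\ne0}\theta_\lambda^2\,G(2Lv_\lambda/\theta_\lambda^2). \tag{2.1}$$

Thus $G(s)$ is the tolerated probability of missing a coefficient of squared size $2Lv_\lambda/s$.

**Theorem 2.1.** *Let* A–C *hold, $1\le K\le\infty$ and $L=L_n(K)$. Consider $K$-stage procedures, which may depend on $\sigma$.*

(i) *The left-hand side of* (1.3) *is at least $L(1-o(1))$.*

(ii) *If $e(G)>1$, there is $c>0$ such that, for all large $n$, every procedure satisfies $\mathrm{MISE}(f)\ge\mathcal R_n(f,G)+cL\,\mathcal I_n(f)$ for some $f\in\mathcal F_M$.*

Both assertions, and the lower bound in Section 4, come from one prior. Fix $a>1$ and $0<\eta<1/2$. Let $t=t_n$ satisfy $nt\to\infty$ and $\ln(nt)/\ln n\to\beta<1$, and take $L=L_n(K,\beta)$.

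Divide $[0,1)^d$ into dyadic cubes $\Delta$ of level $i$. Let $h_\Delta$ and $v_\Delta$ be the values of $h$ and $\sigma^2/(nh)$ at the center of $\Delta$, and put $\pi_\Delta=t|\Delta|h_\Delta/v_\Delta$. Choose the smallest $i$ for which all $\pi_\Delta\le\eta$. Then $2^{id}\asymp nt$. Set

$$g=\lceil\ln\ln n\rceil,\qquad q=\Big\lfloor\frac{\log_2n}{dg^3}\Big\rfloor-1,\qquad j_b=\Big\lceil\frac{(1-2/g)\log_2n}{d}\Big\rceil+b(q+1)g,\quad 0\le b\le g.$$

For $b=0,\dots,g-1$, *block $b$* consists of the $q$ levels $j_b+g,\ j_b+2g,\dots,j_b+qg$. We have $\ln q\sim\ln\ln n$, and all these levels satisfy $n^{1-2/g}\le2^{jd}\le2^dn^{1-1/g}$.

For a point $u$, let $\lambda_j(u)$ be the first index attached to the level-$j$ cube containing $u$, and write $\psi_j=\psi_{\lambda_j(u)}$. Call $(u,b)$ *regular* if the ball of radius $A2^{-j_b-g}$ about $u$ lies in the level-$j_b$ cube containing $u$.

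Under the prior $\Pi$, the cubes $\Delta$ are independent and $\Delta$ is *active* with probability $\pi_\Delta$. In an active cube, draw independently $s$ with density $2s/a^2$ on $(0,a)$, a uniform point $u\in\Delta$ and a uniform block $b$. Then draw $j$ uniformly from that block. If $s\ge\eta$ and $(u,b)$ is regular, put

$$f=\theta\psi_j\ \text{ on }\Delta,\qquad \theta^2=2Lv_\Delta/s. \tag{2.2}$$

In all other cases $f=0$ on $\Delta$. The bumps (2.2) have disjoint supports and heights tending to zero, so $\Pi$ is supported by $\mathcal F_M$ for large $n$.

**Lemma 2.1.** *Every $K$-stage procedure satisfies*

$$\int\mathrm{MISE}(f)\,d\Pi\ \ge\ 4Lta^{-2}\,\big(a-1-C_a\eta-o(1)\big). \tag{2.3}$$

**Proof of Theorem 2.1.** Take $nt=\ln n$, so that $\beta=0$. A bump in $\Delta$ has $v_\lambda=v_\Delta(1+o(1))$, and $\sum\pi_\Delta v_\Delta=t(1+o(1))$. Hence $\int\mathcal I_n\,d\Pi\le t(1+o(1))$. Taking $a=2$ in (2.3) and letting $\eta\downarrow0$ proves (i).

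For (ii), take $a$ with $G(a)=1$. Then

$$\int\mathcal R_n(f,G)\,d\Pi\le4Lta^{-2}\Big(\int_0^aG(s)\,ds+o(1)\Big)=4Lta^{-2}\big(a-e(G)+o(1)\big).$$

For small $\eta$ and $c$, the prior mean of $\mathrm{MISE}-\mathcal R_n-cL\mathcal I_n$ is therefore positive. ∎

The proof of Lemma 2.1 rests on a deterministic fact: near most points, any design supplies at most one common amount of information to all levels of a typical block. Its proof uses the Calderón–Zygmund decomposition and the maximal function $\mathcal M\nu(u)=\sup_{r>0}r^{-d}\nu(\text{ball of radius }r\text{ about }u)$. Recall that $|\{\mathcal M\nu>x\}|\le C\nu(\mathbb R^d)/x$ for every finite measure $\nu$ (Stein (1970), Chapter I).

**Lemma 2.2.** *Let $(u,b)$ be uniform and $\kappa=g^{1/(8d)}$. For all large $n$ the following holds for every finite measure $\nu$ on $\Delta$, with $\bar\nu=\nu(\Delta)/|\Delta|$. There is a function $H(u,b)\ge0$ with mean $\bar\nu$ such that, with probability at least $1-C(1+\bar\nu)/\kappa$, the pair $(u,b)$ is regular and*

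$$\int\psi_j^2\,d\nu\le H+\eta,\qquad \int|\psi_j\psi_{j'}|\,d\nu\le2^{-g/3} \tag{2.4}$$

*for all distinct $j,j'$ in block $b$.*

**Proof.** We may assume $\bar\nu\le\sqrt g$, since otherwise $H=\bar\nu$ will do. Outside probability $C(2^{-g}+\bar\nu/\kappa)$, the pair is regular and $\mathcal M\nu(u)\le\kappa$. For $j<j'$, assumption C then gives

$$\int|\psi_j\psi_{j'}|\,d\nu\le C\kappa2^{-(j'-j)d/2}\le2^{-g/3}.$$

Call *heavy* the maximal dyadic subcubes $I$ of $\Delta$ with $\nu(I)>\sqrt g\,|I|$. They satisfy $\nu(I)\le2^d\sqrt g\,|I|$, and their total volume is at most $\nu(\Delta)/\sqrt g$. Outside probability $\kappa^{2d}\bar\nu/\sqrt g=\bar\nu g^{-1/4}$, the point $u$ lies in none of their concentric $\kappa^2$-fold enlargements.

Let $\mathcal P_b$ partition $\Delta$ into the heavy cubes of level at most $j_b$ and the remaining cubes of level $j_b$. Let $H_b=\nu(I)/|I|$ on $I\in\mathcal P_b$. Under the uniform distribution on $\Delta$, the sequence $H_0,\dots,H_g$ is a martingale with mean $\bar\nu$, bounded by $2^d\sqrt g$. The mean squares of its increments therefore sum to at most $2^d\sqrt g\,\bar\nu$. Hence the mean of $|H_{b+1}-H_b|$ over $(u,b)$ is at most $C(1+\bar\nu)g^{-1/4}$. By the maximal inequality,

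$$\mathcal M(|H_{b+1}-H_b|\,dx)(u)\le1/\kappa$$

outside probability $C(1+\bar\nu)\kappa g^{-1/4}\le C(1+\bar\nu)/\kappa$.

Put $H=H_b(u)$, exclude all these exceptional events, and let $j$ be in block $b$. Every cell of $\mathcal P_{b+1}$ that meets the support of $\psi_j$ has side at most $C2^{-j}/\kappa^2$. For a heavy cell this holds because $u$ is outside its enlargement, and the other cells have side at most $2^{-j-g}$. So $\psi_j^2$ varies by at most $C2^{jd}/\kappa^2$ on these cells, which lie within distance $2A2^{-j}$ of $u$. Therefore

$$\Big|\int\psi_j^2\,d\nu-\int\psi_j^2H_{b+1}\,dx\Big|\le\frac{C\mathcal M\nu(u)}{\kappa^2}\le\frac C\kappa,\qquad \int\psi_j^2|H_{b+1}-H_b|\,dx\le\frac C\kappa.$$

By regularity, $H_b=H$ on the support of $\psi_j$. Since $\int\psi_j^2dx=1$, this proves (2.4). ∎

**Proof of Lemma 2.1.** *Reduction to one cube.* Let $\Lambda_\Delta$ be the set of indices that can carry the bump of $\Delta$, and let $\hat\theta_\lambda=\int\hat f\psi_\lambda$. These sets are disjoint, so the Bayes risk is at least $\sum_\Delta r_\Delta$, where

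$$r_\Delta=E\sum_{\lambda\in\Lambda_\Delta}(\hat\theta_\lambda-\theta_\lambda)^2.$$

Let $P_0$ be the joint law of the other bumps, the randomization and the observations, given that $\Delta$ is not active. Define

$$\nu=v_\Delta\sum_{X_l\in\Delta}\sigma^{-2}(X_l)\,\delta_{X_l},\qquad \mu_\Delta=E_0\nu(\Delta)/|\Delta|.$$

If $N_\Delta$ counts the predictors in $\Delta$, then $h_\Delta|\Delta|\mu_\Delta=(1+o(1))E_0N_\Delta/n$ and $(1-\eta)E_0N_\Delta\le EN_\Delta$. Consequently

$$\sum_\Delta h_\Delta|\Delta|\mu_\Delta\le(1+o(1))/(1-\eta).$$

Since $\pi_\Delta v_\Delta=th_\Delta|\Delta|$, it suffices to prove, uniformly in $\Delta$, that

$$r_\Delta\ge4La^{-2}\pi_\Delta v_\Delta\,\big(a-\mu_\Delta-C_a\eta-o(1)\big). \tag{2.5}$$

We may assume that $\mu_\Delta\le a$ and $E_0\sum_{\Lambda_\Delta}\hat\theta_\lambda^2\le8Lv_\Delta/a$, since otherwise (2.5) is immediate. Then the set $D=\{\lambda\in\Lambda_\Delta:\hat\theta_\lambda^2>2\eta^2Lv_\Delta/a\}$ satisfies $E_0|D|\le4/\eta^2$.

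Adjoin to $P_0$ an independent uniform pair $(u,b)$. Let $\mathcal D$ be the event that $\lambda_j(u)\in D$ for some $j$ in block $b$. Then

$$P_0(\mathcal D)\le2^{-(j_0-i)d}E_0|D|\le n^{\beta-1+o(1)}. \tag{2.6}$$

Fix $s\in[\eta,a]$, and let $P_s$ be the law given that $\Delta$ is active with this $s$. Put $\nu'=\nu$ if $K\ge3$. If $K\le2$, let $\nu'$ be the part of $\nu$ contributed by the first batch. Let $\mathcal E$ be the event that $(u,b)$ is regular and

$$\int\psi_j^2\,d\nu'\le(1-\eta)s,\qquad \int|\psi_j\psi_{j'}|\,d\nu'\le2^{-g/3} \tag{2.7}$$

for all distinct $j,j'$ in block $b$.

Under $P_0$ the measure $\nu'$ is independent of $(u,b)$. Lemma 2.2 thus provides a variable $H\ge0$ with $E_0H\le\mu_\Delta$ and

$$P_0(\mathcal E)\ge P_0\big(H+\eta\le(1-\eta)s\big)-o(1).$$

Integration gives $\int_\eta^aP_0(\mathcal E)\,ds\ge a-\mu_\Delta-C_a\eta-o(1)$.

On $\mathcal E\setminus\mathcal D$ the squared error for the bump is at least $(1-\eta)^2\theta^2$. Hence

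$$r_\Delta\ge\pi_\Delta(1-\eta)^2\int_\eta^a\frac{2s}{a^2}\,\frac{2Lv_\Delta}{s}\,P_s(\mathcal E\setminus\mathcal D)\,ds.$$

So (2.5) follows once we verify, uniformly in $s$, that

$$P_s(\mathcal E\setminus\mathcal D)\ge P_0(\mathcal E)-o(1). \tag{2.8}$$

*Likelihood ratios.* Condition on a regular pair. Let $P_j$ be the law with bump $\theta\psi_j$, and put

$$\ell_j=dP_j/dP_0,\qquad V_j=(2L/s)\int\psi_j^2\,d\nu.$$

Under $P_j$ we have $\ln\ell_j=S_j+V_j/2$, where $S_j=\sum_l\theta\psi_j(X_l)\xi_l/\sigma(X_l)$. Each predictor is chosen before its error is revealed, so $E_j\exp(zS_j-z^2V_j/2)=1$ for all $z$. Taking $z=x/(2y)$ yields, for $x,y>0$,

$$P_j(V_j\le2y,\ \ln\ell_j>y+x)\le e^{-x^2/(4y)}. \tag{2.9}$$

In particular, for any event $\mathcal C$,

$$P_j(\mathcal C,\ V_j\le2y)\le e^{y+x}P_0(\mathcal C)+e^{-x^2/(4y)}. \tag{2.10}$$

*The case $K=1$.* The design does not depend on responses, so $P_s(\mathcal E)=P_0(\mathcal E)$. Apply (2.10) with $y=(1-\eta)L$ and $x=\eta L/2$, and average over $(u,b,j)$. By (2.6),

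$$P_s(\mathcal E\cap\mathcal D)\le n^{(1-\eta/2)(1-\beta)}P_0(\mathcal D)+o(1)=o(1).$$

This proves (2.8).

*A second moment for $K\ge2$.* We adapt the truncated second moment method of Ingster and Suslina (2003). Mixing over levels is the device behind the iterated logarithm in Spokoiny (1996).

Given a regular pair, stop just before the first observation whose predictor would violate (2.7). If $K=2$, stop at the end of the first batch at the latest. The decision to stop precedes the next response, so the stopped likelihood ratios $\ell_j^*$ have mean one and obey (2.9), with $V_j$ replaced by its stopped value.

For $j\ne j'$, the product $\ell_j^*\ell_{j'}^*$ is the stopped likelihood ratio of the signal $\theta(\psi_j+\psi_{j'})$, multiplied by a factor at most $\exp(2L2^{-g/3}/\eta)=1+o(1)$. Set

$$\tilde\ell=q^{-1}\sum_j\ell_j^*\,\mathbf 1\{\ln\ell_j^*\le(1-\eta/2)L\}.$$

By (2.9), truncation removes mean at most $e^{-\eta^2L/16}$. Separating the diagonal terms gives

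$$E_0\tilde\ell=1-o(1),\qquad E_0\tilde\ell^2\le q^{-1}e^{(1-\eta/2)L}+1+o(1). \tag{2.11}$$

*The case $K\ge3$.* Here $q=e^{L(1-o(1))}$, so $E_0(\tilde\ell-1)^2=o(1)$. On $\mathcal E$ no observation is omitted, and $\tilde\ell\le q^{-1}\sum_j\ell_j$. Averaging over regular pairs, we obtain

$$P_s(\mathcal E\setminus\mathcal D)\ge E_0\tilde\ell\,\mathbf 1_{\mathcal E\setminus\mathcal D}\ge P_0(\mathcal E)-P_0(\mathcal D)-o(1).$$

This proves (2.8).

*The case $K=2$.* The event $\mathcal E$ concerns only the first design, so again $P_s(\mathcal E)=P_0(\mathcal E)$. Now (2.11) gives $E_0\tilde\ell^2\le(\ln n)^{1-\eta+o(1)}$.

Consider the event $\mathcal T=\{\mathcal M\nu(u)>g^{-2}\ln n\}$. The maximal inequality gives $P_0(\mathcal T)\le Cg^2/\ln n$. The second design is determined by the randomization and the first batch. Hence the first-batch likelihood ratio suffices to compute the probability of $\mathcal E\cap\mathcal T$. By the Cauchy–Schwarz inequality,

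$$P_s(\mathcal E\cap\mathcal T)\le\big[(\ln n)^{1-\eta+o(1)}P_0(\mathcal T)\big]^{1/2}+o(1)=o(1).$$

Outside $\mathcal T$ we have $V_j\le2y$ with $y=Cg^{-1}\ln n$. Formula (2.10) with $x=y$, together with (2.6), gives

$$P_s\big((\mathcal E\cap\mathcal D)\setminus\mathcal T\big)\le e^{2y}n^{\beta-1+o(1)}+e^{-y/4}=o(1).$$

This proves (2.8) and the lemma. ∎

**Remark 2.1.** With two stages, the single confirmation must have an intensity of about $\ln n$. The first stage must therefore reduce the false alarm probability to about $(\ln n)^{-2}$ rather than $(\ln n)^{-1}$. This accounts for the factor 2 in (1.3).

## 3. Asymptotically Sharp Adaptive Estimation

Let $G$ be a profile with $e(G)<1$. The idea is to multiply the density $h$ by a random intensity with distribution close to $G$, to screen at a low threshold, and to check the survivors. Confirmation by resampling is borrowed from the adaptive sensing papers cited above. An overflow rule keeps its cost small for every $f$, sparse or not.

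The quantile function $G^{-1}$ is bounded and monotone, with integral $e(G)$. Choose a positive, 1-periodic Lipschitz function $w$ with $w\ge G^{-1}$ on $(0,1)$ and $\int_0^1w<1$. Then choose $\eta>0$ with $(1+\eta)^8\int_0^1w+6\eta\le1$.

Draw $U$ uniformly on $[0,1)$ and put $W(x)=w(k_0x_1+U)$. The integer $k_0$ is so large that $\int hW\le(1+\eta)\int_0^1w$ for all $U$. For every $x$ and $s$,

$$P(W(x)\le s)\le G(s). \tag{3.1}$$

Let $x_\lambda$ be the center of the cube attached to $\lambda$, and let $S_\lambda$ be the periodic ball of radius $A2^{-|\lambda|}$ about it. Put $\omega_\lambda=n^{-1}\int\psi_\lambda^2\sigma^2/(hW)$. Fix $j_*$ such that $2A2^{-j_*}<1$ and $W\ge W(x_\lambda)/(1+\eta)$ on $S_\lambda$ whenever $|\lambda|\ge j_*$. For these indices, $\omega_\lambda\le(1+\eta)v_\lambda/W(x_\lambda)$.

Let $r$ be a large fixed integer, specified in the proof. Let $J$ be the largest integer with $2^{(J+r)d}\le\eta n$. The dyadic cubes of level $J+r$ are called *strata*.

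*The first stage* consists of three independent samples.

(a) At the center of each dyadic cube of level $\lfloor(2d)^{-1}\log_2n\rfloor$, take $\lceil n^{1/3}\rceil$ replicates. Let $\hat\sigma^2$ equal their sample variance on that cube. Define $\hat\omega_\lambda$ as $\omega_\lambda$ with $\hat\sigma$ in place of $\sigma$.

(b) In each stratum $I$, take $n_I=\lceil(1+\eta)^7n\int_IhW\rceil$ independent uniform predictors. Compute

$$Z_\lambda=\sum_I\frac{|I|}{n_I}\sum_{X_l\in I}\psi_\lambda(X_l)Y_l,\qquad \tau_\lambda^2=2L(1+\eta)^{-3}\hat\omega_\lambda. \tag{3.2}$$

The *candidates* are the indices with $j_*\le|\lambda|\le J$ and $|Z_\lambda|>\tau_\lambda$.

(c) Take $\lfloor\eta n\rfloor$ independent uniform predictors in $[0,1)^d$. Let $\tilde\theta_\lambda$ be the average of $\psi_\lambda(X_l)Y_l$ over this sample.

*Later stages.* Split each level $j$ into a bounded number of groups, so that the balls $S_\lambda$ in one group are more than $2^{-j}$ apart. A group has at most $2^{jd}$ members. A stage with parameters $(\delta,\rho)$ treats each group of level $j$ as follows.

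- If the group has more than $\delta2^{jd}$ candidates, they are all accepted and take no further part. We call this an *overflow*.
- Otherwise each candidate receives $\lceil\rho n2^{-jd}\rceil$ new uniform predictors in $S_\lambda$. Let $Z'_\lambda$ be the average of $|S_\lambda|\psi_\lambda(X_l)Y_l$ over them. The candidate is discarded if $|Z'_\lambda|\le2n^{-1/2}$.

The parameters are:

| Procedure | Stage | $\delta$ | $\rho$ |
|---|---|---|---|
| $K=2$ | 2 | $(\ln n)^{-2-\eta}$ | $(\ln n)^{1+\eta/2}$ |
| $K=3$ | 2 | $(\ln n)^{-1-\eta/2}$ | $(\ln n)^{\eta/4}$ |
| $K=3$ | 3 | $(\ln n)^{-4}$ | $(\ln n)^2$ |

Candidates remaining after stage $K$ are accepted, as are the constant function and all indices of level below $j_*$. With $\mathcal A$ denoting the accepted set, the estimate is

$$\hat f=\sum_{\lambda\in\mathcal A}\tilde\theta_\lambda\psi_\lambda. \tag{3.3}$$

A later stage uses at most $C\delta\rho\,n\ln n=o(n)$ observations. Thus, for large $n$, the total never exceeds $(1-2\eta)n$.

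**Theorem 3.1.** *Let* A–C *hold, $K\in\{1,2,3\}$, $0\le\beta<1$ and $L=L_n(K,\beta)$. If $e(G)<1$, then for all large $n$ the procedure* (3.3) *satisfies*

$$\mathrm{MISE}(f)\le\mathcal R_n(f,G)+C\,\mathcal I_n(f)+Cn^{\beta-1} \tag{3.4}$$

*for all $f\in\mathcal F_M$ and all $\sigma$ satisfying* B. *The procedure depends on $h$, $G$, $\beta$, $M$, $B$ and the basis, but not on $\sigma$.*

For $\beta=0$ the last term is absorbed by $\mathcal I_n(f)$. Together with Theorem 2.1, this shows that the bound $\mathcal R_n(f,G)+C\mathcal I_n(f)$ is attainable if $e(G)<1$ and unattainable if $e(G)>1$.

**Corollary 3.1.** *Under* A–C, *relation* (1.3) *holds, whether or not $\sigma$ is known.*

**Proof.** For $G(s)=\min(1,s/a)$ we have $e(G)=a/2$ and

$$\mathcal R_n(f,G)=\sum_\lambda\min(\theta_\lambda^2,2Lv_\lambda/a)\le(2L/a)\,\mathcal I_n(f)$$

for large $n$. Use (3.4) with $\beta=0$, let $a\uparrow2$, and apply Theorem 2.1(i). ∎

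**Remark 3.1.** A nonrandom intensity corresponds to a profile with a single jump near $s=1$, and gives the factor $2L$. An intensity spread uniformly over $(0,2)$ halves it. This is why the one-stage value in (1.3) is half that of Donoho and Johnstone.

**Remark 3.2.** The results are asymptotic. Since $\ln\ln n$ grows slowly and $C$ has not been optimized, we make no claim about small samples.

**Proof of Theorem 3.1.** Sample (c) is independent of $\mathcal A$, and $E(\tilde\theta_\lambda-\theta_\lambda)^2\le C/n$. By Parseval's identity it suffices to verify

$$\sum_\lambda\theta_\lambda^2\,P(\lambda\notin\mathcal A)\le\mathcal R_n(f,G)+C\mathcal I_n(f), \tag{3.5}$$

$$E|\mathcal A|\le Cn\,\mathcal I_n(f)+Cn^\beta. \tag{3.6}$$

By assumption B and chi-squared tail bounds, $(1+\eta)^{-1}\le\hat\sigma^2/\sigma^2\le1+\eta$ everywhere, with probability at least $1-n^{-2}$. The complementary event contributes at most $M^2n^{-2}$ to (3.5) and $C/n$ to (3.6). We therefore condition on a sample (a) for which these inequalities hold. Then

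$$2L(1+\eta)^{-4}\omega_\lambda\le\tau_\lambda^2\le2L(1+\eta)^{-2}\omega_\lambda. \tag{3.7}$$

Note that $v_\lambda\asymp\omega_\lambda\asymp1/n$ and $\theta_\lambda^2\le C2^{-|\lambda|d}$. In particular $\theta_\lambda^2\le C/n$ for $|\lambda|>J$, whence

$$\sum_{|\lambda|>J}\theta_\lambda^2\le C\mathcal I_n(f). \tag{3.8}$$

We first show that $Z_\lambda=\theta_\lambda+\varepsilon_\lambda+\zeta_\lambda$ for $j_*\le|\lambda|\le J$, where, conditionally on $U$ and for all real $z$,

$$Ee^{z\varepsilon_\lambda}\le\exp\Big\{\frac{z^2\omega_\lambda}{2(1+\eta)^6}\Big\},\qquad \sum_\lambda E\zeta_\lambda^2\le C\mathcal I_n(f). \tag{3.9}$$

*Proof of* (3.9). Let $f_1$ be the partial wavelet sum of $f$ through level $J$, and let $f_2=f-f_1$. On a stratum, level $j\le J$ contributes at most $C2^{j-J-r}$ to the oscillation of $f_1$. The total oscillation is thus at most $C2^{-r}$. For $x$ in a stratum $I$ with center $x_I$, write

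$$\psi_\lambda(x)f(x)=\Big[\big(\psi_\lambda(x)-\psi_\lambda(x_I)\big)f(x)+\psi_\lambda(x_I)f_1(x)\Big]+\psi_\lambda(x_I)f_2(x).$$

The statistic $Z_\lambda$ is unbiased. Let $\zeta_\lambda$ be the centered contribution of the last term to it. Let $\varepsilon_\lambda$ be the centered contribution of the bracket plus that of the Gaussian errors.

Since $|I|/n_I\le C/n$ and $\sum_{|\lambda|\le J}\psi_\lambda^2\le C2^{Jd}\le Cn$,

$$\sum_\lambda E\zeta_\lambda^2\le\frac Cn\sum_I\sum_\lambda\psi_\lambda^2(x_I)\int_If_2^2\le C\int f_2^2.$$

Now (3.8) gives the second part of (3.9).

The bracket has oscillation at most $C2^{|\lambda|d/2-r}$ on a stratum, and vanishes on strata that miss $S_\lambda$. By Hoeffding's lemma, its contribution is sub-Gaussian with variance parameter $C4^{-r}/n$. Given the predictors, the Gaussian contribution has variance at most

$$\sum_I\frac{|I|^2}{n_I}\sup_I(\psi_\lambda^2\sigma^2)\le(1+\eta)^{-7}\omega_\lambda+\frac{C2^{-r}+o(1)}{n},$$

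by B and C. The constants multiplying $2^{-r}$ and $4^{-r}$ do not depend on $r$. Conditioning on the predictors shows that the two variance parameters add. We fix $r$ so large that (3.9) holds.

Similarly, given the past, $Z'_\lambda-\theta_\lambda$ is centered and sub-Gaussian with variance parameter $C/(\rho n)$.

*Proof of* (3.5). Levels above $J$ are covered by (3.8), and levels below $j_*$ are accepted. Consider any other index with $\theta_\lambda\ne0$. By (3.1), the event $\theta_\lambda^2\le2Lv_\lambda/W(x_\lambda)$ has probability at most $G(2Lv_\lambda/\theta_\lambda^2)$. These events contribute at most $\mathcal R_n(f,G)$.

Outside this event, (3.7) gives $\theta_\lambda^2>(1+\eta)\tau_\lambda^2$, and also $\theta_\lambda^2\ge v_\lambda$ for large $n$. Failure to become a candidate then implies $|\varepsilon_\lambda+\zeta_\lambda|\ge c|\theta_\lambda|$. By Chebyshev's inequality, its contribution is at most $C\min(\theta_\lambda^2,v_\lambda)+CE\zeta_\lambda^2$.

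It remains to consider later discards. If $\theta_\lambda^2\le9/n$, the contribution is at most $\theta_\lambda^2\le C\min(\theta_\lambda^2,v_\lambda)$. Otherwise a discard implies $|Z'_\lambda-\theta_\lambda|\ge|\theta_\lambda|/3$, and the contribution is at most $C/n\le C\min(\theta_\lambda^2,v_\lambda)$. Summation and (3.9) prove (3.5).

*Proof of* (3.6). Condition also on $U$. Call an index with $j_*\le|\lambda|\le J$ *marked* if $|\theta_\lambda|$ or $|\zeta_\lambda|$ exceeds $n^{-1/2}$. By (3.9), the expected number of marked indices is at most $Cn\mathcal I_n(f)$.

An unmarked index becomes a candidate only if $|\varepsilon_\lambda|>\tau_\lambda-2n^{-1/2}$. Since $L\to\infty$, we have $(\tau_\lambda-2n^{-1/2})^2\ge\tau_\lambda^2/(1+\eta)$ for large $n$. By (3.7) and (3.9), this event has probability at most $2e^{-(1+\eta)L}$.

An unmarked candidate survives a later test only if $|Z'_\lambda-\theta_\lambda|>n^{-1/2}$, which has probability at most $2e^{-c\rho}$. We may regard the variables $Z'_\lambda$ as generated independently for all indices, and revealed only when needed.

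Call the events in the last two paragraphs *false alarms*. The false alarms of one stage are independent within a group. For the first stage this holds because no stratum meets two balls of the group. The table shows that, for large $n$, the false alarm probability of the stage preceding a stage $(\delta,\rho)$ is at most $\delta/16$.

Fix such a stage and a group of level $j$, and put $y=\delta2^{jd}$. Let $T$ count the marked indices in the group, and $F$ its false alarms in the preceding stage. There are at most $T+F$ candidates, and an overflow requires more than $y$ of them. Hence an overflow accepts at most $2T+F\mathbf 1\{F>y/2\}$ indices. As $F$ is a sum of independent indicators with $EF\le y/16$,

$$E\big[F\mathbf 1\{F>y/2\}\big]\le e^{-y/2}E[Fe^F]\le e^{1-y/2}\,EF\,\exp\{(e-1)EF\}\le ye^{-y/4}.$$

The sum of $\delta2^{jd}\exp(-\delta2^{jd}/4)$ over $j$ is bounded uniformly in $\delta$. All overflows together thus accept at most $Cn\mathcal I_n(f)+C$ indices on average.

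Finally, there are at most $Cn$ indices through level $J$. An unmarked one remains a candidate after the last stage with probability at most $2n^{-(1+\eta)(1-\beta)}$ if $K=1$, and at most $n^{-2}$ if $K\ge2$. Their expected number is at most $Cn^\beta$. This proves (3.6) and the theorem. ∎

## 4. Sharp Minimax Estimation under Optimal Design

### 4.1. Sparse classes

For $0<p<2$ and $Q>0$, let

$$\mathcal B_p(Q)=\Big\{f\in\mathcal F_M:\ \sum_\lambda|\theta_\lambda|^p\le Q\Big\}.$$

For sufficiently regular wavelets, this is the bounded part of a ball in $B^{d(1/p-1/2)}_{p,p}$, the Besov space of nonlinear approximation (DeVore (1998)). Sharp constants for $\ell_p$ balls in the Gaussian sequence model are due to Donoho and Johnstone (1994b).

**Theorem 4.1.** *Let* A–C *hold, $1\le K\le\infty$ and $L=L_n(K,p/2)$. With the infimum over $K$-stage procedures that may depend on $\sigma$,*

$$\inf\sup_{f\in\mathcal B_p(Q)}\mathrm{MISE}(f)=Q\Big[\frac{2(2-p)}{4-p}\,\frac Ln\int\sigma^2\Big]^{1-p/2}(1+o(1)). \tag{4.1}$$

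*If $K\ge4$, the same value is attainable without knowing $\sigma$.*

**Proof.** Put $\gamma=1-p/2$ and $a_*=(1+\gamma)/\gamma$. Take $h=\sigma^2/\int\sigma^2$, which satisfies B with a larger constant. All $v_\lambda$ and $v_\Delta$ then equal $v=n^{-1}\int\sigma^2$, and the main term of (4.1) is $Q(2Lv/a_*)^\gamma$.

For the upper bound take $G(s)=\min\{1,(s/a)^\gamma\}$ with $a<a_*$, so that $e(G)=a/a_*<1$. On $\mathcal B_p(Q)$,

$$\mathcal R_n(f,G)\le Q(2Lv/a)^\gamma,\qquad \mathcal I_n(f)\le n^{-1}+Qv^\gamma.$$

Apply (3.4) with $\beta=p/2$, and let $a\uparrow a_*$.

If $\sigma$ is unknown, use a sample of type (a) as a preliminary batch. Choose $h$ from a sufficiently fine finite net of the compact family $\{\sigma^2/\int\sigma^2\}$, as the element uniformly closest to $\hat\sigma^2/\int\hat\sigma^2$. For any fixed $\epsilon>0$, this gives $\sigma^2/h\le(1+\epsilon)\int\sigma^2$ with probability at least $1-n^{-2}$. On the remaining event the conditional risk is bounded. The upper bound is therefore unchanged.

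For the lower bound use $\Pi$ with $a=a_*$, and define $t$ by

$$\frac tv\,(2Lv)^{1-\gamma}\,\frac{2a^{\gamma-1}}{1+\gamma}=(1-\eta)Q. \tag{4.2}$$

Then $nt\asymp(n/L)^{p/2}$, so $\beta=p/2$. Integrating (2.2) over $s$ shows that the prior mean of $\sum|\theta_\lambda|^p$ is at most $(1-\eta)Q+o(1)$. This sum has at most $C(n/L)^{p/2}$ independent terms, each at most $C(L/n)^{p/2}$. By Hoeffding's inequality, $\Pi$ gives mass at most $\exp\{-c(n/L)^{p/2}\}$ to the complement of $\mathcal B_p(Q)$.

We may clip an estimate to $[-M,M]$, after which its loss is at most $4M^2$. The complement is therefore negligible in (2.3). Since $(a-1)/a=1/(1+\gamma)$, equation (4.2) gives

$$4Lta^{-2}(a-1)=(1-\eta)\,Q\,(2Lv/a)^\gamma.$$

Letting $\eta\downarrow0$ completes the proof. ∎

**Remark 4.1.** The Sobolev problem of Efromovich and Pinsker leads to the design $h\propto\sigma$ and the functional $(\int\sigma)^2$. Here the functional is $\int\sigma^2$, and it is attained by a randomized design built on $h\propto\sigma^2$. The least favorable sparse function can put all its coefficients where the variance is largest, so the design has to equalize the variances.

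Bounded images of bounded variation provide an example that does not refer to a basis. For their estimation in white noise, see del Álamo, Li and Munk (2021).

**Corollary 4.1.** *Let $d=2$ and let $\sigma$ satisfy* B. *The minimax* MISE *over the functions in $\mathcal F_M$ with total variation at most $Q$ is of exact order $(\ln n/n)^{1/2}$ for $K=1$, and $(\ln\ln n/n)^{1/2}$ for every $K\ge2$. This holds whether or not $\sigma$ is known.*

**Proof.** Use the Haar basis. Its elements have uniformly bounded total variation, so the class contains $\mathcal B_1(cQ)$. Theorem 4.1 gives the lower bound.

Cohen, DeVore, Petrushev and Xu (1999) proved that a function on the square with total variation at most $Q$ has at most $CQ/x$ nonconstant Haar coefficients exceeding $x$ in absolute value. Hence $\sum\min(\theta_\lambda^2,x^2)\le CQx+x^2$. Apply (3.4) with $h=1$, $\beta=0$ and $G(s)=\min(1,s)$. ∎

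### 4.2. Sobolev classes

Let $d=1$. For an integer $m\ge1$, let $\mathcal S(m,Q)$ be the class of periodic Sobolev functions with $\int(f^2+(f^{(m)})^2)\le Q$. The sharp minimax bound of Efromovich and Pinsker (1996) for the design $h$ is

$$\Psi_n(m,Q)=(2m+1)^{1/(2m+1)}Q^{1/(2m+1)}\Big[\frac{m}{\pi(m+1)}\,\frac1n\int\frac{\sigma^2}{h}\Big]^{2m/(2m+1)}.$$

**Theorem 4.2.** *Let* A–C *hold with $d=1$, and let $\epsilon>0$. There is a three-stage procedure, not depending on $\sigma$, $m$ or $Q$, with the following two properties. For all large $n$,*

$$\mathrm{MISE}(f)\le(2+\epsilon)(\ln\ln n)\,\mathcal I_n(f)\quad\text{for all } f\in\mathcal F_M.$$

*For each $m$ and $Q$, and all large $n$,*

$$\sup_{f\in\mathcal S(m,Q)\cap\mathcal F_M}\mathrm{MISE}(f)\le(1+\epsilon)\Psi_n(m,Q).$$

**Proof.** Use Theorem 3.1 with $\beta=0$, $G(s)=\mathbf 1\{s\ge a\}$ and $w\equiv a$, where $a<1$ is close to one. The estimate (3.3) has risk at most $(2L/a+C)\mathcal I_n(f)$.

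From sample (b), also compute (3.2) for the trigonometric basis functions of frequency $k\le\sqrt n$. These statistics are unbiased. The strata have length $O(1/n)$, and $\mathcal S(m,Q)$ is bounded and equicontinuous. Thus, uniformly on this class, the two variances at each frequency average to at most $(1+o(1))(an)^{-1}\int\sigma^2/h$.

Form the linear estimates with the weights $(1-(k/k_1)^m)_+$ of Pinsker (1980), for all integers $m\le n$ and $k_1\le\sqrt n$. The squared bias on $\mathcal S(m,Q)$ is at most $Q(2\pi k_1)^{-2m}$. As $k_1\to\infty$, the variance is at most

$$(1+o(1))\,\frac{4m^2k_1}{(m+1)(2m+1)\,an}\int\frac{\sigma^2}{h}.$$

The best $k_1$ gives a total of at most $(1+o(1))a^{-1}\Psi_n(m,Q)$. Clip all the estimates to $[-M,M]$.

We select among them by the hold-out method (compare Wegkamp (2003)). Let $g_1,\dots,g_T$ be bounded by $M$, with errors $e_k=\int(g_k-f)^2$. Choose $\hat k$ by least squares on $\lfloor\eta n\rfloor$ fresh observations with uniform predictors.

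The variable $(Y-g_k(X))^2-(Y-f(X))^2$ has mean $e_k$. Conditioning on $X$ shows that its centered moment generating function is at most $\exp(Cz^2e_k)$ for $|z|\le1$. If $\bar e_k$ is its sample mean, then for each fixed $\epsilon'\in(0,1)$,

$$E\max_k\big(|\bar e_k-e_k|-\epsilon'e_k\big)\le C\ln(2T)/n.$$

Consequently

$$Ee_{\hat k}\le\frac{1+\epsilon'}{1-\epsilon'}\min_ke_k+\frac{C\ln(2T)}{n}.$$

Use the $2\eta n$ spare observations for two such samples, both taken in the first batch. With the first sample select a linear estimate, at a cost of $C\ln n/n=o(\Psi_n)$. With the second choose between it and the clipped estimate (3.3), at a cost of $C/n\le C\mathcal I_n(f)$. Taking $1-a$ and $\epsilon'$ small proves both assertions. ∎

## References

Agarwal, A., Agarwal, S., Assadi, S. and Khanna, S. (2017). Learning with limited rounds of adaptivity: coin tossing, multi-armed bandits, and ranking from pairwise comparisons. *Proc. Mach. Learn. Res.* **65**, 39-75.

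Bull, A. D. (2013). Spatially-adaptive sensing in nonparametric regression. *Ann. Statist.* **41**, 41-62.

Castro, R. M. (2014). Adaptive sensing performance lower bounds for sparse signal detection and support estimation. *Bernoulli* **20**, 2217-2246.

Castro, R., Willett, R. and Nowak, R. (2005). Faster rates in regression via active learning. *Adv. Neural Inform. Process. Systems* **18**, 179-186.

Cohen, A., DeVore, R., Petrushev, P. and Xu, H. (1999). Nonlinear approximation and the space $BV(\mathbb R^2)$. *Amer. J. Math.* **121**, 587-628.

del Álamo, M., Li, H. and Munk, A. (2021). Frame-constrained total variation regularization for white noise regression. *Ann. Statist.* **49**, 1318-1346.

DeVore, R. A. (1998). Nonlinear approximation. *Acta Numerica* **7**, 51-150.

Donoho, D. L. and Johnstone, I. M. (1994a). Ideal spatial adaptation by wavelet shrinkage. *Biometrika* **81**, 425-455.

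Donoho, D. L. and Johnstone, I. M. (1994b). Minimax risk over $\ell_p$-balls for $\ell_q$-error. *Probab. Theory Related Fields* **99**, 277-303.

Efromovich, S. (2008). Optimal sequential design in a controlled non-parametric regression. *Scand. J. Statist.* **35**, 266-285.

Efromovich, S. and Pinsker, M. (1996). Sharp-optimal and adaptive estimation for heteroscedastic nonparametric regression. *Statist. Sinica* **6**, 925-942.

Haupt, J., Castro, R. M. and Nowak, R. (2011). Distilled sensing: adaptive sampling for sparse detection and estimation. *IEEE Trans. Inform. Theory* **57**, 6222-6235.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer, New York.

Malloy, M. L. and Nowak, R. D. (2014). Sequential testing for sparse recovery. *IEEE Trans. Inform. Theory* **60**, 7862-7873.

Peng, Y. and Yang, Q. (2026). Feedback rounds and query costs in sparse product pure exploration. arXiv:2611.33245.

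Pinsker, M. S. (1980). Optimal filtration of square-integrable signals in Gaussian noise. *Problems Inform. Transmission* **16**, 52-68.

Spokoiny, V. G. (1996). Adaptive hypothesis testing using wavelets. *Ann. Statist.* **24**, 2477-2498.

Stein, E. M. (1970). *Singular Integrals and Differentiability Properties of Functions.* Princeton University Press.

Wegkamp, M. (2003). Model selection in nonparametric regression. *Ann. Statist.* **31**, 252-273.
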